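# Exact Limits of Parallel-Scan Learners: Depth, State, and the Delta Rule

Claude

*Autonomous unpublished manuscript*

## Abstract

State-space models such as H3 and Mamba use diagonal transitions so that each layer can be evaluated by a parallel scan. How much depth is needed to make up for this restriction has remained open. Known separations from general recurrent models rely on complexity conjectures or on the algebra of a particular recurrence. We answer the question for in-context linear regression in dimension $d$, for all scan layers with arbitrary gates and nonlinearities. (1) With noisy labels and subquadratic state, we determine the optimal risk at every depth up to a factor $1+o(1)$. It is attained by one sample-weighted preconditioned gradient step per layer. (2) For isotropic tasks, small noise and $n=\gamma d$ examples, the optimal risk of $L$ layers is $1/\sum_{k\le L}\gamma^k/k!$. No subquadratic amount of state replaces one layer. (3) Without noise, a single delta-rule layer reaches a risk for which scan models need $d^{\Omega(1)}$ layers, even when they have polynomially more state. All the lower bounds are unconditional.

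## 1 Introduction

A recurrent layer can be evaluated in parallel when the effect of a whole segment of the input has a short description, and the descriptions of adjacent segments can be merged. H3, Mamba and gated linear attention obtain this property from diagonal transitions [7, 9, 25]. The delta rule [19, 26] gives it up. Its state can be a single vector, but the effect of a long segment is a $d\times d$ matrix.

Stacking diagonal layers recovers the expressivity of dense ones as the depth grows [15]. The cost of doing so is much less understood. The circuit separation of Merrill et al. [14] concerns constant depth and assumes $\mathsf{TC}^0\ne\mathsf{NC}^1$. Memory lower bounds for regression [16, 21] are unconditional, but they apply equally to the delta rule and do not depend on depth. We study three questions:

- **(Q1)** What is the best learning algorithm that $L$ scan layers can implement?
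- **(Q2)** Can a larger state or a richer nonlinearity replace a layer?
- **(Q3)** How many scan layers does it take to match one delta-rule layer?

Our starting point is an idea of Li, Rawat and Oymak [12]. They split the output of one H3 layer into a sample-weighted preconditioned gradient step and an orthogonal remainder. Their orthogonality comes from vanishing odd moments, so it depends on the polynomial form of the layer. We make the analogous split in the *score function* of the layer's summaries, where it survives arbitrary nonlinearities and can be iterated over depth. This leads to the following answers.

- **(A1)** The optimal risk is given by $L$ Picard iterations of a scalar differential equation (Theorems 1 and 2). The lower bound is uniform in the context length and the depth, and it allows general covariances.
- **(A2)** They cannot, as long as the state has $o(d^2)$ bits. At small noise, each layer contributes exactly one more term of the exponential series (Corollary 1).
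- **(A3)** For noiseless prompts of polynomial length, $L$ layers have risk $d^{-\Theta(L)}$ in the range of Corollary 2. Matching one delta-rule layer takes $\Omega(n/(d\log d))$ layers. This regime uses a second, Fourier-analytic argument (Theorem 3).

## 2 Problem Setup and Preliminaries

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. Logarithms are natural. The letter $C$ denotes an absolute constant that may change between occurrences.

**Data distribution.** The task vector, features and noise are independent, with
$$\beta\sim\mathcal N(0,\Sigma),\qquad x_t\sim\mathcal N(0,I_d),\qquad \xi_t\sim\mathcal N(0,\sigma^2),\qquad y_t=x_t^\top\beta+\xi_t,$$
where $\Sigma\succ0$. General feature and task covariances reduce to this case by whitening, with $\Sigma=\Sigma_x^{1/2}\Sigma_\beta\Sigma_x^{1/2}$. The model reads the tokens $(x_t,y_t)_{t\le n}$ and then $(x_{n+1},0)$. Its last output is $\hat y$, and its *risk* is $\mathbb E(\hat y-x_{n+1}^\top\beta)^2$.

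**Model architectures.** A *scan layer* consists of a finite set $\mathcal S$, a binary operation $\circ$ on $\mathcal S$, and measurable maps $\phi_t,\psi_t$. It turns tokens $u_t$ into tokens $u_t'$ by
$$a_t=\phi_t(u_t)\in\mathcal S,\qquad h_t=a_1\circ\cdots\circ a_t,\qquad u'_t=\psi_t(u_t,h_{t-1},h_t),\tag{1}$$
with $h_0$ fixed. Tokens may have any dimension and unlimited precision.

To allow for rounding, we do not require $\circ$ to be associative. The product over a dyadic interval $\{i2^j+1,\dots,(i+1)2^j\}$ is defined as the product of its two halves. Then $h_t$ combines the maximal dyadic subintervals of $\{1,\dots,t\}$ in a fixed order, as in a parallel prefix computation.

A *scan model* of depth $L$ is a stack of $L$ such layers. Its *size* is $S=\sum_\ell\log|\mathcal S_\ell|$. Let $\mathcal R^\star(n,L,S)$ be the infimum of the risk over models of depth $L$ and size at most $S$. The definition covers the following layers.

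1. A diagonal recurrence $h_t=g_t\odot h_{t-1}+c_t$, with input-dependent $g_t$ and $c_t$, uses $(g,c)\circ(g',c')=(g\odot g',\,g'\odot c+c')$. With $D$ state coordinates of $p$ bits, its size is at most $2Dp$.
2. Any coordinatewise recurrence that is rounded after every step is also a scan layer. Here $\mathcal S$ consists of $D$-tuples of maps on $2^p$ values, and the size is at most $Dp2^p$.
3. A short convolution on rounded tokens is a scan layer that retains the last few tokens.

For comparison, the *delta rule* is the recurrence
$$\theta_t=\theta_{t-1}+\frac{x_t(y_t-x_t^\top\theta_{t-1})}{d+2},\qquad \theta_0=0,\qquad \hat y=x_{n+1}^\top\theta_n.\tag{2}$$

### 2.1 Scan Models as Block Summaries

The lower bounds use one structural property. What a segment contributes to a layer cannot depend on the state of that same layer.

**Proposition 1.** *Partition $\{1,\dots,n\}$ into consecutive dyadic intervals, called blocks $1,\dots,K$. Let $D_k$ be the examples in block $k$, and let $m_k^\ell\in\mathcal S_\ell$ be the product over that block in layer $\ell$. Define the transcript $\Pi_k^\ell=(m_i^j)_{i\le k,\,j\le\ell}$. Then $(m_k^1,\dots,m_k^\ell)$ is a function of $(D_k,\Pi_{k-1}^{\ell-1})$, and $\hat y$ is a function of $(x_{n+1},\Pi_K^L)$.*

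The proof is in Appendix A.

## 3 Main Results

### 3.1 The Optimal Risk at Every Depth

For $j\ge0$ let $B(j)=(\Sigma^{-1}+jI)^{-1}$. This is the posterior covariance of $\beta$ after a Gaussian observation of precision $j$. Set $J_0\equiv0$ and
$$R_\ell(t)=\operatorname{tr}B(J_\ell(t)),\qquad J_\ell(t)=\int_0^t\frac{du}{\sigma^2+R_{\ell-1}(u)}.\tag{3}$$
We also use
$$M=\operatorname{tr}\Sigma+\sigma^2,\qquad \kappa=M/\sigma^2,\qquad r=\operatorname{tr}(\Sigma^2)/\|\Sigma\|^2.$$
The effective dimension $r$ equals $d$ for isotropic tasks.

**Stacked weighted gradient steps.** Put $j^\ell_t=J_\ell(e^{-2/r}t)$ and $\omega_t^\ell=j_t^\ell-j_{t-1}^\ell$. Starting from $\theta^0_t=0$, layer $\ell$ computes
$$\theta_t^\ell=B(j_t^\ell)\sum_{i\le t}\omega_i^\ell\Big[\theta_{i-1}^{\ell-1}+x_i\big(y_i-x_i^\top\theta_{i-1}^{\ell-1}\big)\Big].\tag{4}$$
The prediction is $x_{n+1}^\top\theta_n^L$. Each layer is a running sum in $\mathbb R^d$. Later examples receive larger weights because their gradients are evaluated at better estimates.

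**Theorem 1.** *For every $\sigma\ge0$, the estimator (4) has risk at most $R_L(e^{-2/r}n)$. When $\sigma>0$, this is at most $(1+7\kappa/r)R_L(n)$. For any $0<\varepsilon\le R_L(n)/M$, a scan model of depth $L$ and size $O(L^2d\log(2nd/\varepsilon))$ attains the same bound up to an additive $\varepsilon M$.*

No other choice of gates and nonlinearities does better.

**Theorem 2.** *Let $\sigma>0$, and suppose that*
$$\eta:=\left(\frac{(1+\log\kappa)(S+r)}{r^2}\right)^{1/5}\le\frac1{10}.$$
*Then, for all $n,L\ge1$,*
$$\mathcal R^\star(n,L,S)\ \ge\ \frac{R_L(n)}{1+C\kappa^2\eta}.$$

Both proofs are in Appendix B. For fixed $\kappa$ and $L^2d\log(nd)\ll S\ll r^2$, the two theorems give
$$\mathcal R^\star(n,L,S)=(1+o(1))\,R_L(n).$$
At depth one, $R_1(n)=\operatorname{tr}(\Sigma^{-1}+nI/M)^{-1}$. To leading order this is the excess risk that [12, Theorem 1] computes for an H3 layer without nonlinearities. That simple layer is therefore asymptotically optimal among all scan layers of subquadratic size.

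**Corollary 1.** *Let $\Sigma=I/d$ and $n=\gamma d$. Fix $L$ and let $d\to\infty$.*

*(a) If $\sigma,\gamma>0$ are fixed, then some model of depth $L+1$ and size $O(d\log d)$ beats every model of depth $L$ and size $o(d^2)$ by a constant margin.*

*(b) Fix $c\in(0,1)$, and let $S=d^{2-c}$ and $\sigma^2=d^{-c/11}$. If $\sigma^2\gamma^L\to0$, then*
$$\mathcal R^\star(n,L,S)=\frac{1+o(1)}{1+\gamma+\gamma^2/2!+\cdots+\gamma^L/L!}.\tag{5}$$

When $\gamma$ grows, (5) becomes $L!\,(d/n)^L$, so the depth is the exponent of the learning curve.

A quadratic limit on the state is needed, up to logarithmic factors. One layer that accumulates $\sum x_tx_t^\top$ and $\sum x_ty_t$ can output least squares. At $n=2d$ its risk is about $\sigma^2$, whereas $R_L(2d)\ge e^{-2}$ for every $L$.

### 3.2 Noiseless Data and the Delta Rule

Theorem 2 requires a polynomially bounded signal-to-noise ratio. The next result has no such requirement. It shows that a layer can improve the risk by at most a polynomial factor, even if it stores polynomially many bits per coordinate.

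**Theorem 3.** *Let $\Sigma=I/d$ and $\sigma\ge0$, with $d$ larger than an absolute constant. Put $\Lambda=\lceil S/d+4L\log d\rceil$. If $d\le n\le d^2/(100\Lambda^3)$, then*
$$\mathcal R^\star(n,L,S)\ge d^{-6L-3}.$$

**Corollary 2.** *Let $\Sigma=I/d$, $\sigma=0$, $n=\lceil d^{9/8}\rceil$ and $S=d^{5/4}$, with $d$ large.*

*(a) For $1\le L\le d^{1/16}$, we have $d^{-6L-3}\le\mathcal R^\star(n,L,S)\le3d^{-L/16}$.*

*(b) One delta-rule layer with $O(d^{9/8})$ bits of state has risk at most $2e^{-n/(d+2)}$. Every scan model of size at most $S$ that attains this risk has at least $d^{1/8}/(7\log d)$ layers.*

The proofs are in Appendix C.

## 4 Numerical Illustration

The table evaluates (5) and the limiting risk $e^{-\gamma}$ of the delta rule. The entries come from these formulas, and no models were trained.

| $n/d$ | $L=1$ | $L=2$ | $L=4$ | $L=8$ | Delta rule |
|---|---|---|---|---|---|
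| 2 | 0.333 | 0.200 | 0.143 | 0.135 | 0.135 |
| 4 | 0.200 | 0.0769 | 0.0291 | 0.0187 | 0.0183 |
| 8 | 0.111 | 0.0244 | 0.00337 | 0.000566 | 0.000335 |

The ratio of the delta-rule risk to the depth-$L$ risk is $\mathbb P(\mathrm{Poisson}(\gamma)\le L)$. A scan model therefore needs about one layer for every $d$ examples to stay within a constant factor of the delta rule.

## 5 Related Work

Linear attention can implement gradient descent in context [24], and one gradient step is optimal for one layer [1, 13]. The closest work to ours is Li et al. [12], who extended this to H3 and identified sample weighting as the role of its filter. They list deeper models as a future direction, but do not consider nonlinear layers, state-size lower bounds or the delta rule. Ding et al. [6] showed that causal linear attention approaches online gradient descent as its depth grows. Construction (4) is a weighted relative of their iteration, and of Picard methods for parallelizing sequential computations [22]. More recent work analyzes trained Mamba layers [11] and compares state-space models with attention in context [2]. To our knowledge, the optimal risk of deep nonlinear scan models was not known.

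Besides the conditional result of [14], there are unconditional algebraic limits on diagonal recurrences at finite precision [10, 18], including a depth hierarchy for tracking groups [20]. These concern fixed automata on arbitrarily long inputs. A fixed automaton is a single layer of the form (1) with constant size, so those limits come from the particular recurrence. Ours come from mergeability alone and hold on random inputs of polynomial length.

For noiseless regression with subquadratic memory, Sharan et al. [21] proved that accuracy $\epsilon$ requires $\Omega(d\log\log(1/\epsilon))$ examples. This was recently improved to $\Omega(d\log(1/\epsilon))$ [16], which corresponds to a risk bound of $e^{-O(n/d)}$. For scan models, Theorem 3 raises this to $d^{-O(L)}$. Celentano et al. [4] obtained exact iteration-by-iteration limits for first-order methods, a class that restricts how the data may be used.

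Several ingredients of our proofs have precedents. Barnes et al. [3] combined the Fisher information of short messages with the van Trees inequality [8]. High moments are used to pay for a union bound over memory states in [17, 21]. The low-dimensional set of exceptional frequencies in Lemma 4 is in the spirit of Chang's lemma [5]. Drawing independent replicas from a posterior is a standard device from spin glass theory.

## 6 Discussion

With subquadratic state, a scan layer is worth one weighted gradient step on noisy Gaussian regression, whatever its gates and nonlinearities. On noiseless data, polynomially many scan layers are needed to match one delta-rule layer.

**Future directions and limitations.** The exact constant is proved only for polynomially bounded signal-to-noise ratios. At $\sigma=0$ we determine the logarithm of the risk up to a constant factor, and Theorem 3 needs $S$ below $d^{4/3}$. The exponents are not optimized. The results assume Gaussian data, causal layers and finite-precision states, and they count a short convolution as a layer. They do not say whether training finds the optimal model.

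# Appendix

## A Reduction to Block Summaries

### A.1 Proof of Proposition 1

Treat the query as block $K+1$, of length one. We show by induction on $\ell$ that the outputs of layer $\ell$ in block $k$ are functions of $(D_k,\Pi_{k-1}^\ell)$. This holds for the input tokens, which are layer $0$.

Assume it holds for the layers below $\ell$. Then the elements $a_t$ of layer $\ell$ in block $k$ are functions of $(D_k,\Pi_{k-1}^{\ell-1})$, and so are $m_k^1,\dots,m_k^\ell$.

Let $t$ lie in block $k$. Dyadic intervals are nested or disjoint. Hence a maximal dyadic subinterval of $\{1,\dots,t\}$ or $\{1,\dots,t-1\}$ contains every earlier block that it meets. Its product is determined by $m_1^\ell,\dots,m_{k-1}^\ell$ and the elements $a_i$ of block $k$. The same is then true of $h_{t-1}$ and $h_t$, which completes the induction. ∎

## B Analysis of the Optimal Risk

### B.1 Supporting Results

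**The recursion.** The ratio of each eigenvalue of $B=B(j)$ to the largest one is nondecreasing in $j$. Therefore
$$\frac{\operatorname{tr}B}{\|B\|}\ge\frac{\operatorname{tr}B^2}{\|B\|^2}\ge r,\qquad \operatorname{tr}B^2\le\frac{(\operatorname{tr}B)^2}{r}.\tag{6}$$
Comparing inverse matrices gives, for $a,c\ge0$,
$$\operatorname{tr}B\big((1+a)j+c\big)\ge\frac{\operatorname{tr}B(j)}{1+a+c\|\Sigma\|}.\tag{7}$$
By induction, $J_\ell(t)$ is nondecreasing in both $\ell$ and $t$. For $\ell\ge1$, the derivative $J_\ell'$ is nondecreasing and lies in $[1/M,1/\sigma^2]$. Since $R_\ell'=-\operatorname{tr}B(J_\ell)^2/(\sigma^2+R_{\ell-1})$ and $R_{\ell-1}\ge R_\ell$, (6) implies
$$(\log R_\ell)'\ge-1/r.\tag{8}$$

**Gaussian matrices.** Let $X\in\mathbb R^{b\times d}$ be standard Gaussian with $b\le r$. Define
$$\mathcal A=\{A\succeq0:\ \operatorname{tr}A=1,\ \|A\|\le1/r\}.$$
For $A\in\mathcal A$ and a unit vector $u$, Bernstein's inequality gives $\mathbb P(|u^\top XAX^\top u-1|>t)\le2e^{-r\min(t,t^2)/C}$. A union bound over a $1/4$-net of size $9^b$ yields
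$$\mathbb E\|XAX^\top-I\|^2\le Cb/r.\tag{9}$$

Talagrand's inequality [23] states that $W_2^2(\mu,\mathcal N(0,I))\le2\,\mathrm{KL}(\mu\,\|\,\mathcal N(0,I))$. Apply it to the law of $X$ given a random variable $\Omega$. On an extended probability space, this produces a standard Gaussian matrix $X'$ independent of $\Omega$ with
$$\mathbb E\|X-X'\|_F^2\le2I(X;\Omega).\tag{10}$$

**Fisher information.** Let $\sigma>0$, and let $W$ be one of the transcripts in Proposition 1. Its likelihood $p(W\mid\beta)$ is a product of integrals of Gaussian likelihoods over fixed sets. Each factor either vanishes identically or is positive and continuously differentiable with bounded gradient. This justifies the integrations by parts below.

Let $\pi$ be the prior density, and define
$$T=\nabla_\beta\log\big(\pi(\beta)p(W\mid\beta)\big),\qquad \mathcal I(W)=\mathbb E\big[\nabla\log p(W\mid\beta)\,\nabla\log p(W\mid\beta)^\top\big].$$
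Then $\mathbb ETT^\top=\Sigma^{-1}+\mathcal I(W)$. We measure information by the subadditive quantity
$$[\mathcal I]=\max_{A\in\mathcal A}\operatorname{tr}(A\mathcal I).$$

**Lemma 1.** *If $[\mathcal I(W)]\le j$ and $B=B(j)$, then $\mathbb E|BT|^2\le\operatorname{tr}B$ and $\mathbb E|\beta-\mathbb E[\beta\mid W]|^2\ge\operatorname{tr}B$.*

**Proof.** By (6), $B^2/\operatorname{tr}B^2$ lies in $\mathcal A$. Hence
$$\mathbb E|BT|^2\le\operatorname{tr}(B^2\Sigma^{-1})+j\operatorname{tr}B^2=\operatorname{tr}B.$$
Integration by parts gives $\mathbb E\langle\beta-\mathbb E[\beta\mid W],BT\rangle=-\operatorname{tr}B$. The second claim follows by Cauchy–Schwarz. ∎

### B.2 Proof of Theorem 1

**Exact arithmetic.** Write $a=e^{-2/r}$. We prove by induction on $\ell$ that
$$\mathbb E(\beta-\theta_t^\ell)(\beta-\theta_t^\ell)^\top\preceq B(j_t^\ell)\quad\text{for all }t.$$
For $\ell=0$, both sides equal $\Sigma$.

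For $\ell\ge1$, put $v_i=\beta-\theta_{i-1}^{\ell-1}$. The bracket in (4) equals $\beta+\zeta_i$, where $\zeta_i=(x_ix_i^\top-I)v_i+x_i\xi_i$. Given $\beta$ and the earlier examples, $\zeta_i$ has mean zero and covariance $(\sigma^2+|v_i|^2)I+v_iv_i^\top$. The induction hypothesis, (6) and (8) give
$$\mathbb E\zeta_i\zeta_i^\top\preceq\Big(\sigma^2+(1+1/r)R_{\ell-1}(a(i-1))\Big)I\preceq a^{-1}\big(\sigma^2+R_{\ell-1}(ai)\big)I.$$
Also $\omega_i^\ell\le a/(\sigma^2+R_{\ell-1}(ai))$, so $\omega_i^\ell\,\mathbb E\zeta_i\zeta_i^\top\preceq I$.

With $B=B(j_t^\ell)$, we have
$$\beta-\theta_t^\ell=B\Big(\Sigma^{-1}\beta-\sum_{i\le t}\omega_i^\ell\zeta_i\Big).$$
The terms in parentheses are uncorrelated. The second moment is therefore at most $B(\Sigma^{-1}+j_t^\ell I)B=B$, which completes the induction. Taking traces bounds the risk by $R_L(an)$.

For $\sigma>0$,
$$J_L(n)\le J_L(an)+(1-a)n/\sigma^2\le\big(1+\kappa(a^{-1}-1)\big)J_L(an).$$
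Since $a^{-1}-1\le7/r$, the second claim follows from (7).

**Finite precision.** Rescale the labels so that $M=1$. Then $\|B(j)\|\le\min(1,1/j)$, and all weights are at most $1/\varepsilon$. Let $N=C_0nd/\varepsilon^2$ for a large constant $C_0$. By Markov's inequality, the event
$$\mathcal E=\{|\beta|\le N^{1/4}\}\cap\{|x_t|,|y_t|\le N\text{ for all }t\le n\}$$
fails with probability at most $Cnd/N^2$.

On $\mathcal E$, the bracket in (4) is a $(1+N^2)$-Lipschitz function of $\theta_{i-1}^{\ell-1}$, with norm at most $N^2$ at zero. Thus $|\theta_t^\ell|\le(3N^2)^\ell$. Rounding every summand to a grid of mesh $\Delta$ changes $\theta_t^\ell$ by at most $(3N^2)^\ell n\sqrt d\,\Delta$. Choose $\Delta=N^{-O(L)}$ so that this is at most $1/N$ for all $\ell\le L$.

Store the sums, in units of $\Delta$, in the group $(\mathbb Z/q\mathbb Z)^d$. A modulus $q=N^{O(L)}$ prevents overflow on $\mathcal E$. The total size is $Ld\log q=O(L^2d\log N)$.

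Finally, project the last estimate onto the ball of radius $N^{1/4}$. On $\mathcal E$ this cannot increase the error. By Cauchy–Schwarz, the complement of $\mathcal E$ contributes at most $C\sqrt{nd/N}$. The total increase in risk is at most $3/N+C\sqrt{nd/N}\le\varepsilon$. ∎

### B.3 The Information in One Block

Let $\eta$ be as in Theorem 2, and put $\lambda=1+\log\kappa$. Choose a power of two $b$ with
$$\frac{\eta^2r}{2\lambda}\le b\le\frac{\eta^2r}{\lambda}.$$
This is possible because $\eta^2r/\lambda\ge\eta^{-3}$. The choice ensures that
$$\eta b\ge1,\qquad b\lambda\le\eta^2r,\qquad S\le2\eta^3br.\tag{11}$$

**Lemma 2.** *Let $W$ be a transcript with $[\mathcal I(W)]\le j$. Let $(X,y)$, with $y=X\beta+\xi$, be a block of $b$ examples such that $(X,\xi)$ is independent of $(\beta,W)$. Suppose $m=F(X,y,W)$ takes at most $e^S$ values, and let $s=\nabla_\beta\log p(m\mid W,\beta)$. Then*
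$$[\mathbb Ess^\top]\le\frac b{\sigma^2+\operatorname{tr}B(j)}+\frac{C\eta b}{\sigma^2}.$$

**Proof.** Differentiating under the integral gives
$$s=\sigma^{-2}\,\mathbb E[X^\top\xi\mid m,W,\beta].\tag{12}$$
We will split $X^\top\xi$ as $X^\top(\xi-e)+X^\top e$. The first part has the size of a weighted gradient, and the second is nearly orthogonal to $s$.

**Step 1: the split.** Let $\mathcal D=(X,y,W)$. Let $P$ project onto the eigenspaces of $\operatorname{Cov}(\xi\mid\mathcal D)$ with eigenvalue at most $\sigma^2/\eta$. Define
$$e=P(\xi-\mathbb E[\xi\mid\mathcal D])=-PX(\beta-\mathbb E[\beta\mid\mathcal D]).$$
The conditional covariance has expected trace at most $b\sigma^2$. Consequently,
$$\mathbb E\operatorname{tr}P\ge(1-\eta)b,\qquad \mathbb E[ee^\top\mid\mathcal D]\preceq\frac{\sigma^2}\eta I.\tag{13}$$
By Jensen's inequality, $\mathbb E|e|^4\le16\,\mathbb E|\xi|^4\le48b^2\sigma^4$. Moreover, $\mathbb E\langle e,\xi\rangle=\mathbb E|e|^2$, so
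$$\mathbb E|\xi-e|^2=b\sigma^2-\mathbb E|e|^2.$$

**Step 2: the gradient part.** Put $B=B(j)$, $R=\operatorname{tr}B$ and $G=XBX^\top/R$. Then $\mathbb EG=I$, and (6) and (11) give
$$\mathbb E\|G-I\|_F^2=b(b+1)\frac{\operatorname{tr}B^2}{R^2}\le2\eta^2b.$$
The score of $\beta$ given $\mathcal D$ is $T'=T+X^\top\xi/\sigma^2$. Integration by parts yields $\mathbb E[eT'^\top\mid\mathcal D]=PX$. Consider the vector
$$z=\frac{XBT'}{R}=\frac{XBT}{R}+\frac{G\xi}{\sigma^2}.$$
It satisfies
$$\mathbb E\langle e,z\rangle=\mathbb E\operatorname{tr}(PG)\ge\mathbb E\operatorname{tr}P-\sqrt b\,\mathbb E\|G-I\|_F\ge(1-3\eta)b.$$
Since $X$, $\xi$ and $T$ are independent, Lemma 1 gives
$$\mathbb E|z|^2\le b/R+(1+2\eta^2)b/\sigma^2.$$
By Cauchy–Schwarz, $\mathbb E|e|^2\ge(1-7\eta)\,b\sigma^2R/(\sigma^2+R)$. Hence
$$\mathbb E|\xi-e|^2\le\frac{b\sigma^4}{\sigma^2+R}+7\eta b\sigma^2.$$
Now fix $A\in\mathcal A$. Using (9), Cauchy–Schwarz and $\mathbb E|\xi-e|^4\le Cb^2\sigma^4$, we obtain
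$$\alpha^2:=\mathbb E|A^{1/2}X^\top(\xi-e)|^2\le\frac{b\sigma^4}{\sigma^2+R}+C\eta b\sigma^2.\tag{14}$$

**Step 3: the remainder.** Let $w=As$, which is a function of $(m,W,\beta)$. We claim that
$$|\mathbb E\,e^\top Xw|\le13\eta b.\tag{15}$$
We have $|w|^2\le s^\top As/r$. By (12) and Jensen's inequality,
$$\mathbb E|w|^2\le\frac{b}{r\sigma^2},\qquad \mathbb E|w|^4\le\frac{9b^2}{r^2\sigma^4}.$$
In particular, $\mathbb E|e|^2|w|^2\le21b^2/r$.

Let $N=\lceil\eta b\rceil\le2\eta b$. Given $\mathcal D$, draw $\beta_1,\dots,\beta_N$ independently from the posterior of $\beta$. Let $(e_i,w_i)$ be the corresponding copies of $(e,w)$, and set $\Omega=(m,W,\beta_1,\dots,\beta_N)$. Then
$$I(X;\Omega)\le S+N\,I(X,y;\beta\mid W)\le S+N\,I(X,y;\beta)\le S+\frac{Nb}2\log\kappa\le3\eta^3br.$$
The first inequality uses the independence of $X$ and $W$ and the conditional independence of the replicas. The second uses the independence of $(X,y)$ and $W$ given $\beta$. The third is the Gaussian maximum-entropy bound, and the last follows from (11).

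Take $X'$ from (10), and put $Y=N^{-1}\sum_ie_iw_i^\top$. Then
$$\mathbb E\,e^\top Xw=\mathbb E\langle Y,X'\rangle+\mathbb E\langle Y,X-X'\rangle.$$
Each $w_i$ is independent of $X'$. The first term is therefore at most
$$(\mathbb E|e|^2)^{1/2}(b\,\mathbb E|w|^2)^{1/2}\le b\sqrt{b/r}\le\eta b$$
in absolute value.

For the second term, apply (13) to each coordinate of $w$. This gives $\|\mathbb E[ew^\top\mid\mathcal D]\|_F^2\le(\sigma^2/\eta)\,\mathbb E[|w|^2\mid\mathcal D]$. By conditional independence,
$$\mathbb E\|Y\|_F^2\le\frac{\mathbb E|e|^2|w|^2}N+\frac{\sigma^2}\eta\mathbb E|w|^2\le\frac{22b}{\eta r}.$$
Since $\mathbb E\|X-X'\|_F^2\le6\eta^3br$, the second term is at most $\sqrt{132}\,\eta b$ in absolute value. This proves (15).

**Step 4: conclusion.** Let $V=\mathbb E\,s^\top As$. By (12), (14) and (15),
$$\sigma^2V=\mathbb E\,\xi^\top XAs\le\alpha\sqrt V+13\eta b.$$
Thus $V\le\alpha^2/\sigma^4+26\eta b/\sigma^2$. Substitute (14) and maximize over $A$. ∎

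### B.4 Proof of Theorem 2

Partition the prompt into $\lfloor n/b\rfloor$ blocks of length $b$, followed by dyadic blocks of total length less than $b$.

Fix a layer $\ell$ and a block $k$, and put $m=(m_k^1,\dots,m_k^\ell)$. By Proposition 1, the law of $m$ given $(\beta,\Pi_{k-1}^\ell)$ depends only on $(\beta,\Pi_{k-1}^{\ell-1})$. Its score $s$ has mean zero given $(\beta,\Pi_{k-1}^\ell)$. Therefore
$$\mathcal I(\Pi_k^\ell)=\mathcal I(\Pi_{k-1}^\ell)+\mathbb Ess^\top.$$
For a block of length $b$, Lemma 2 applies with the lower-layer transcript $W=\Pi_{k-1}^{\ell-1}$.

Let $a=1+C\kappa\eta$, with the constant of Lemma 2. We claim that $[\mathcal I(\Pi_k^\ell)]\le J_\ell(akb)$ for $k\le\lfloor n/b\rfloor$. This is trivial if $k=0$ or $\ell=0$. Otherwise, induction and the bound $\sigma^2+R_{\ell-1}\le M$ give
$$[\math{\mathcal I}(\Pi_k^\ell)]\le J_\ell(a(k-1)b)+\frac{ab}{\sigma^2+R_{\ell-1}(a(k-1)b)}\le J_\ell(akb).$$
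The last step holds because $J_\ell'$ is nondecreasing.

By (12) and Jensen's inequality, the short blocks together add at most $b/\sigma^2$. Using $J_L'\le1/\sigma^2$ and $J_L(n)\ge n/M$, we get
$$[\mathcal I(\Pi_K^L)]\le J_L(an)+b/\sigma^2\le(1+C\kappa^2\eta)J_L(n)+b/\sigma^2.$$
The query is independent of $(\beta,\Pi_K^L)$, so the risk is at least $\mathbb E|\beta-\mathbb E[\beta\mid\Pi_K^L]|^2$. Finally, $r\|\Sigma\|\le\operatorname{tr}\Sigma$ gives $b\|\Sigma\|/\sigma^2\le\eta^2\kappa$. The theorem now follows from Lemma 1 and (7). ∎

### B.5 Proof of Corollary 1

Here $r=d$. The functions $Q_\ell(\gamma)=1/R_\ell(\gamma d)$ satisfy
$$Q_0\equiv1,\qquad Q_\ell(0)=1,\qquad Q_\ell'=\frac{Q_{\ell-1}}{1+\sigma^2Q_{\ell-1}}.$$
They do not depend on $d$, and induction shows that $Q_{\ell+1}(\gamma)>Q_\ell(\gamma)$ for $\gamma>0$. Theorems 1 and 2 then give (a).

Let $E_L(\gamma)=\sum_{k\le L}\gamma^k/k!$. Induction on the depth also gives
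$$E_L\!\left(\frac\gamma{1+\sigma^2E_L(\gamma)}\right)\le Q_L(\gamma)\le E_L(\gamma).\tag{16}$$
Under the hypotheses of (b), $\sigma^2E_L(\gamma)\to0$, so $Q_L=(1-o(1))E_L$. Moreover,
$$\kappa^2\eta=O\big(d^{2c/11-c/5}\log^{1/5}d\big)\to0.$$
Apply Theorem 2, and Theorem 1 with $\varepsilon=R_L(n)/(Md)$. ∎

## C Analysis of Noiseless Data

Throughout this appendix, $d$ is sufficiently large. We show that a block summary cannot resolve its labels much more finely than the lower layers have resolved $\beta$.

### C.1 Supporting Results

We use the Fourier transform $\widehat Z(u)=\int Z(y)e^{iu^\top y}dy$. Let $\mathcal G=\{i/(4d^2):1\le i\le4d^2\}$.

**Lemma 3.** *Let $Z\ge0$ be continuous and integrable on $\mathbb R^b$, let $P$ be an orthogonal projector, and let $\rho>0$. Suppose that*
$$\int|\widehat Z|\le e^d\qquad\text{and}\qquad\int_{|Pu|>\rho}|\widehat Z(u)|\,du\le2e^{-d}.$$
*Then, for every $y$,*
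$$Z(y)\le2\max_{a\in\mathcal G}\big(Z*\mathcal N(0,a\rho^{-2}P)\big)(y)+9e^{-d}.$$

**Proof.** For $a\in[0,1]$, the convolution equals
$$h(a)=(2\pi)^{-b}\int\widehat Z(u)\,e^{-iu^\top y}\,e^{-a|Pu|^2/(2\rho^2)}\,du\ \ge0.$$
Discard the region $|Pu|>\rho$, expand the last exponential to degree $d$, and take the real part. The result is a polynomial $g$ of degree at most $d$ with
$$|g-h|\le2e^{-d}+e^d/(d+1)!\le3e^{-d}\quad\text{on }[0,1].$$
The Markov brothers' inequality states that $\max|g'|\le2d^2\max|g|$ on $[0,1]$. Every point of $[0,1]$ is within $1/(4d^2)$ of $\mathcal G$. Hence $\max_{[0,1]}|g|\le2\max_{\mathcal G}|g|$. The claim follows because $h(0)=Z(y)$. ∎

### C.2 Adding Noise to One Block

Let $A\ge d$ be a real number, and put $N=e^7A$. Let $\Lambda\ge\max(S/d+1,\log N)$ be an integer, and put $N'=Ne^{2\Lambda}$. Take $1\le b\le d/(10\Lambda)$.

Let $\nu$ be the uniform mixture of the laws $\mathcal N\big(0,(a/N^2+a'/N'^2)I_b\big)$ over $a,a'\in\mathcal G$. Let $X\in\mathbb R^{b\times d}$ be standard Gaussian, and let $\zeta\sim\nu$ be independent of $X$. For a measurable map $F$ with at most $e^S$ values, define
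$$p(m\mid\beta)=\mathbb P\big(F(X,X\beta)=m\big),\qquad q(m\mid\beta)=\mathbb P\big(F(X,X\beta+\zeta)=m,\ \|X\|_F\le d\big).$$

**Lemma 4.** *Suppose that $0\le f\le A^d$, that $\int f\le1$, and that $f$ vanishes outside $\{|\beta|\le2\}$. Then*
$$\sum_m\int f(\beta)\,p(m\mid\beta)\,\mathbf 1\big\{p(m\mid\beta)>e^{4\Lambda^2}q(m\mid\beta)\big\}\,d\beta\le e^{-d/2}.$$

**Proof.** Fix $m$, and let $f_m$ be $f$ times the indicator above. By Plancherel's identity, $\int|\widehat f_m|^2\le(2\pi A)^d$. For $z\sim\mathcal N(z_0,\rho^2I_d)$ with any mean $z_0$, it follows that
$$\mathbb E|\widehat f_m(z)|\le\big(\sqrt{2\pi}A/\rho\big)^{d/2}\le e^{-3d}(N/\rho)^{d/2}.\tag{17}$$
The ball $\mathcal B=\{u\in\mathbb R^b:|u|\le N'\}$ has volume at most $(2N')^b\le e^{4\Lambda b}\le e^{d/2}$.

**Step 1: the spectrum lies near a small subspace.** Consider
$$H_1=\int_{\mathcal B^c}|\widehat f_m(X^\top u)|\,du,\qquad H_2=\int\prod_{i=1}^\Lambda|\widehat f_m(X^\top u_i)|\,du_1\cdots du_\Lambda.$$
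The second integral runs over tuples in $\mathcal B^\Lambda$ in which each $u_i$ is at distance more than $N$ from the span of its predecessors.

By (17) and radial integration, $\mathbb EH_1\le e^{-3d}e^{-\Lambda d}e^{d/2}$.

Given $X^\top u_1,\dots,X^\top u_{i-1}$, the vector $X^\top u_i$ is Gaussian with covariance $\rho^2I_d$, where $\rho>N$ is the distance just mentioned. Applying (17) to one factor at a time gives $\mathbb EH_2\le(e^{d/2}e^{-3d})^\Lambda$.

Call $X$ *good for $m$* if $H_1\le e^{-d}$ and $H_2<e^{-\Lambda d}$. By Markov's inequality, this fails with probability at most $2e^{-\Lambda d}$. For a good $X$, there is a subspace $U$ of dimension less than $\Lambda$ such that
$$\int_{u\in\mathcal B,\ \operatorname{dist}(u,U)>N}|\widehat f_m(X^\top u)|\,du\le e^{-d}.$$
Otherwise, integrating over $u_\Lambda,\dots,u_1$ in turn would give $H_2\ge e^{-\Lambda d}$.

**Step 2: pointwise domination.** Fix a good $X$. The image of the measure $f_m\,d\beta$ under $X$ has Fourier transform $u\mapsto\widehat f_m(X^\top u)$. Since $|\widehat f_m|\le1$, this transform has $L^1$ norm at most $e^d$. The image therefore has a continuous density $Z\ge0$.

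Fix $y$. Apply Lemma 3 to $Z$ with $(P,\rho)=(I,N')$. Then apply it to the resulting convolution with $(P,\rho)=(P_{U^\perp},N)$. For some $v'\in\mathcal G/N'^2$ and $v\in\mathcal G/N^2$, we obtain
$$Z(y)\le4\big(Z*\mathcal N(0,v'I+vP_{U^\perp})\big)(y)+27e^{-d}.$$
This Gaussian density is at most $(1+v/v')^{\dim U/2}$ times that of $\mathcal N(0,(v+v')I)$. The factor is at most $(5d^2e^{4\Lambda})^{\Lambda/2}\le e^{3\Lambda^2}$. The mixture $\nu$ has $16d^4$ components, and $128d^4\le e^{\Lambda^2}$. Therefore
$$Z(y)\le\tfrac12e^{4\Lambda^2}(Z*\nu)(y)+27e^{-d}.\tag{18}$$

**Step 3: summing over messages.** Let $c_m=\int f_m(\beta)p(m\mid\beta)\,d\beta$. We split $\sum_mc_m$ according to the value of $X$.

- Matrices with $\|X\|_F>d$ contribute at most $\mathbb P(\|X\|_F>d)\le e^{-d}$ in total, because $f_m\le f$.
- Matrices that are not good for $m$ contribute at most $2e^{-\Lambda d}$ to $c_m$. Their total contribution is at most $2e^{S-\Lambda d}\le2e^{-d}$.
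- For all other matrices, integrate (18) over $\{y:F(X,y)=m,\ |y|\le2d\}$ and average over $X$. The first term gives at most $\frac12e^{4\Lambda^2}\int f_m(\beta)q(m\mid\beta)\,d\beta\le c_m/2$. For each $X$, the sets of integration are disjoint as $m$ varies, and their total volume is at most $(4d)^b\le e^{d/10}$.

Altogether,
$$\sum_mc_m\le3e^{-d}+\tfrac12\sum_mc_m+27e^{-0.9d},$$
which proves the lemma. ∎

### C.3 Proof of Theorem 3

It suffices to treat $\sigma=0$. Indeed, after conditioning on the noise values, we can absorb them into the position-dependent maps of the first layer.

Let $b$ be the largest power of two not exceeding $d/(10\Lambda)$. Use blocks of length $b$, followed by at most $\log_2d$ shorter dyadic blocks. The number of blocks satisfies $K\le21\Lambda n/d$, so
$$4\Lambda^2K\le d.\tag{19}$$

Set $A_\ell=d^{3\ell+1}$. Let $\mathcal E_\ell$ be the event that $|\beta|\le2$ and that the posterior density at the true task satisfies
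$$\pi(\beta\mid\Pi_k^\ell)\le A_\ell^d\qquad\text{for all }0\le k\le K.$$
The prior density is at most $d^d$, so $\mathbb P(\mathcal E_0)=1-o(1)$. We show that
$$\mathbb P(\mathcal E_{\ell-1}\setminus\mathcal E_\ell)\le2Ke^{-d/2}.\tag{20}$$

For block $k$, condition on $W=\Pi_{k-1}^{\ell-1}$. By Proposition 1, $m=(m_k^1,\dots,m_k^\ell)$ is then a function of $D_k$. Apply Lemma 4 with $A=A_{\ell-1}$. For $f$, take $\pi(\cdot\mid W)$ restricted to the set where it is at most $A^d$ and $|\beta|\le2$. The definition of $\Lambda$ in the theorem meets the conditions of the lemma.

Outside an event of probability $Ke^{-d/2}$, the event $\mathcal E_{\ell-1}$ therefore implies $p\le e^{4\Lambda^2}q$ at the realized summaries of every block. Multiplying over blocks and using (19), we get
$$p(\Pi_k^\ell\mid\beta)\le e^d\,q(\Pi_k^\ell\mid\beta)\qquad\text{for all }k.\tag{21}$$
Here $q(\cdot\mid\beta)$ is the product of the block kernels, which is a sub-probability measure on transcripts.

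For a transcript $w$, write $p(w)$ and $q(w)$ for the averages of these likelihoods under $\pi$. The function $\beta\mapsto\pi(\beta)q(w\mid\beta)$ is a nonnegative mixture of Gaussian densities with total mass $q(w)$. Each component has precision matrix
$$dI+\sum_{i\le k}X_i^\top X_i/v_i,\qquad\text{where }\|X_i\|_F\le d,\quad v_i\ge1/(4d^2N^2),\quad N=e^7A_{\ell-1}.$$
This matrix is at most $5d^5N^2I$. Bounding each component by its peak gives
$$\pi(\beta)\,q(w\mid\beta)\le(d^{5/2}N)^d\,q(w).\tag{22}$$

Since $\sum_wq(w)\le1$, we have $q(\Pi_k^\ell)\le e^dp(\Pi_k^\ell)$ for all $k$, except with probability $Ke^{-d}$. Combining this with (21), (22) and Bayes' rule yields
$$\pi(\beta\mid\Pi_k^\ell)\le\big(e^9d^{5/2}A_{\ell-1}\big)^d\le A_\ell^d.$$
This proves (20). As $K,L\le d$, it follows that $\mathbb P(\mathcal E_L)=1-o(1)$.

Let $\theta=\mathbb E[\beta\mid\Pi_K^L]$. A ball of radius $1/(4A_L)$ has volume at most $(2A_L)^{-d}$. Hence
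$$\mathbb P\big(\mathcal E_L\ \text{and}\ |\beta-\theta|\le1/(4A_L)\big)\le2^{-d}.$$
The risk is therefore at least $\mathbb E|\beta-\theta|^2\ge1/(32A_L^2)\ge d^{-6L-3}$. ∎

### C.4 Proof of Corollary 2

For $L\le d^{1/8}$ we have $\Lambda=(1+o(1))d^{1/4}$ and $n\Lambda^3=O(d^{15/8})$. Theorem 3 thus applies and gives the lower bound in (a).

For the upper bound, (16) with $\sigma=0$ gives $R_L(t)=1/E_L(t/d)\le(Ld/t)^L$. Apply Theorem 1 with $\varepsilon=R_L(n)$, so that $\log(1/\varepsilon)=O(L\log d)$. For $L\le d^{1/16}$, the resulting model has risk at most $3d^{-L/16}$ and size $O(L^3d\log d)\le d^{5/4}$.

For (b), the identity $\mathbb E(xx^\top)^2=(d+2)I$ gives, for every fixed $v$,
$$\mathbb E\left|\Big(I-\frac{xx^\top}{d+2}\Big)v\right|^2=\Big(1-\frac1{d+2}\Big)|v|^2.$$
The delta rule (2) therefore has risk at most $\varepsilon:=e^{-n/(d+2)}$.

By the same contraction, rounding every iterate to mesh $\Delta$ changes each iterate by at most $n\sqrt d\,\Delta$ in $L^2$. If an iterate leaves the ball of radius $N$, stop and output zero. This has probability $O(n/N^2)$ and adds $O(\sqrt n/N)$ to the risk. Choosing $N$ and $1/\Delta$ polynomial in $nd/\varepsilon$ gives risk at most $2\varepsilon$, with $O(d\log(nd/\varepsilon))=O(d^{9/8})$ bits of state.

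A scan model of size at most $S$ with this risk either has $L>d^{1/8}$ or, by Theorem 3, satisfies
$$(6L+3)\log d\ge n/(d+2)-\log2.$$
In both cases $L\ge d^{1/8}/(7\log d)$. ∎
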